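# The Exact Price of Autonomous Sparsity in Mean-CVaR Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse portfolio strategy is autonomous if each adjustment keeps most of the selected assets. Lin et al. (2024) observed this property in their solver for the $\ell_0$-constrained mean-CVaR model. We determine its cost in a large Gaussian market. Consider any autonomous sequence of equally weighted pools that covers a wide range of pool sizes or many estimation windows. It may be chosen with hindsight and unlimited computation, and it may sell and rebuy assets freely. We prove that the loss distributions it can maintain are exactly the terminal laws of a Brownian motion whose drift obeys a second-moment bound at every instant. A greedy rule that sees only the current window attains all of them in polynomial time. Thus, once autonomy is required, exact optimization has no advantage over greedy selection. The exact optimum is strictly better at every ratio of pool size to sample information. When this ratio is small, we obtain the gap in closed form, also for optimized weights. The main tool is a stack of likelihood ratios that compresses an arbitrarily long trading history into a certificate of bounded depth.

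## 1. Introduction

Conditional value-at-risk (CVaR) is a standard measure of tail loss, and minimizing it over a sample is a linear program (Rockafellar & Uryasev, 2000). A manager who can hold only $m$ of $N$ assets must add an $\ell_0$ constraint, which makes the problem combinatorial. Exact methods for sparse portfolios rely on cutting planes and branching (Kobayashi et al., 2021; Bertsimas & Cory-Wright, 2022).

Lin et al. (2024) replace the constraint by a penalty on the small weights and seek two properties at once. The first is accuracy: the global minimizers of their model approach the $\ell_0$ optimum in value. The second is autonomy: in their experiments, about 90% of the selected assets survive an enlargement of the pool. The first property is proved for global minimizers, while the second is observed for the output of a local solver. This leaves open whether one strategy can have both, and how well the best autonomous strategy performs.

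Autonomy restricts a sequence of portfolios and says nothing about how they are computed. A manager could solve every instance exactly, search for rare chains of good pools, and reuse favorable groups of assets along the way. Lower bounds for a class of algorithms therefore do not answer the question. We need a bound on every path through the set of good pools.

We give such a bound, and show that it is sharp, for independent Gaussian returns. With $T$ observations, the relevant parameter is the *load* $h=m\log(N/T)/T$. Our contributions are as follows.

1. We identify a set $\mathcal A(h)$ of loss distributions that no sufficiently wide or long autonomous sequence of equally weighted pools can stay away from (Theorem 3.5). No computational or informational restriction is imposed.
2. We give a polynomial-time autonomous strategy that tracks any element of $\mathcal A(h)$ while the pool size and the window change (Theorem 3.7).
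3. We compute the exact optimum and prove that it is strictly better than the autonomous optimum at every load. At small load the two gains over a random pool are proportional to $(\int_0^1\Gamma)^{1/2}$ and $\int_0^1\Gamma^{1/2}$, for an explicit function $\Gamma$ (Theorem 4.2).
4. We carry the small-load constants over to optimized weights, and show that accuracy and autonomy are incompatible in the $\ell_0$-constrained model itself (Theorem 4.3).

## 2. Preliminaries and Related Works

We first fix the model and the market, and then describe the closest earlier results.

### 2.1. $\ell_0$-constrained Mean-CVaR Model

Fix a confidence level $c\in(0,1)$, put $\alpha=1-c$, and fix $\lambda\ge0$ and $\rho\in\mathbb R$. For a loss $X$, or for its law, define
$$
\mathrm{CVaR}(X)=\min_{\tau}\Big\{\tau+\tfrac1\alpha\,\mathbb E(X-\tau)_+\Big\},\qquad 
\mathcal R(X)=\mathrm{CVaR}(X)+\lambda(\mathbb EX+\rho)^2 .
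$$
Let $d$ be the 1-Wasserstein distance, and write $\nu(\psi)=\int\psi\,d\nu$. The functional $\mathcal R$ is convex in the random variable $X$. It is $d$-Lipschitz on laws with bounded means.

Let $G=(g_{t,i})_{t\ge1,\,i\le N}$ be the matrix of losses, with columns $g_i$. A *window* $W$ is a set of $T$ rows, and a *pool* $S$ is a set of assets. Write $\mathcal L_W(x)$ for the empirical law of $(x_t)_{t\in W}$. Put $\|x\|_W^2=T^{-1}\sum_{t\in W}x_t^2$, and let $|x|$ be the Euclidean norm. For $|S|=m$, define
$$
x^S=m^{-1/2}\sum_{i\in S}g_i,\qquad \nu_{S,W}=\mathcal L_W(x^S),\qquad R(S,W)=\mathcal R(\nu_{S,W}),
$$
$$
R^\circ(S,W)=\min\Big\{\mathcal R\big(\mathcal L_W(\sqrt m\,Gw)\big):\ w\ge0,\ \textstyle\sum_iw_i=1,\ \operatorname{supp}w\subseteq S\Big\}.
$$
Thus $R$ is the risk with equal weights and $R^\circ$ is the risk with optimized weights. The problem $\min_{|S|=m}R^\circ(S,W)$ is the revised $\ell_0$-constrained model of Lin et al. (2024), with mixing parameter $\lambda\sqrt m$ and target return $\rho/\sqrt m$, multiplied by $\sqrt m$.

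### 2.2. Gaussian Market

The entries of $G$ are independent with standard normal law $\gamma$, and $Z$ denotes a variable with this law. This is a usual benchmark for sample-based CVaR optimization (Ciliberti et al., 2007). All limits are taken as $T\to\infty$ with
$$
\Lambda:=\log(N/T)\to\infty,\qquad M:=T/\Lambda\to\infty .
$$
A pool of size $m$ has load $h=m/M$. All loads lie in a fixed interval $I=[h_-,h_+]\subset(0,\infty)$. All windows lie in a deterministic family $\mathcal W$ with $\log|\mathcal W|=o(T)$, such as the rolling windows of a backtest of polynomial length. "With high probability" means with probability tending to one.

We often use Gaussian concentration: a 1-Lipschitz function $F$ of independent standard normal variables satisfies $\log\mathbb Ee^{t(F-\mathbb EF)}\le t^2/2$.

### 2.3. Algorithmic Thresholds and Connected Solutions

Gamarnik & Li (2018) analyzed an incremental greedy method for finding a large submatrix of a Gaussian matrix. Bhamidi et al. (2025) proved it optimal among online algorithms. For dense weight vectors, Montanari & Zhou (2024) described by stochastic control the projections of Gaussian data that message passing can reach. Huang et al. (2026) characterized those that Lipschitz algorithms can reach, building on the branching overlap gap method of Huang & Sellke (2025a). Thresholds given by the integral of a square root also occur in that work and in Addario-Berry & Maillard (2020).

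The sharp overlap gap bounds run one algorithm on a tree of correlated inputs. An autonomous sequence supplies only a path, so they do not apply to it. Links between connected solutions and tractability have been studied for the binary perceptron, rigorously by Abbe et al. (2022) and through statistical physics by Barbier (2026). To our knowledge, the exact threshold for arbitrary paths has not been determined in a sparse selection model with a nonlinear objective such as CVaR.

Several ingredients below are borrowed. The duality in Lemma 3.4 follows the control approach to the Parisi equation (Auffinger & Chen, 2015; El Alaoui et al., 2021). Building a single pool in layers follows the incremental algorithms above. Our treatment of rebought assets was suggested by monotonicity proofs in graph searching (Bienstock & Seymour, 1991). The new ingredients are the stack argument for Theorem 3.5 and the replacement scheme for Theorem 3.7.

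## 3. Optimal Autonomous Sparse Portfolios

This section establishes the barrier for autonomous strategies and an algorithm that meets it.

### 3.1. Autonomy Barrier

**Definition 3.1 (Autonomous Plan).** A *plan* is a finite sequence $(S_n,W_n)$ of pools and windows, with loads $h_n=|S_n|/M$. It is *$\delta$-autonomous* if
$$
|S_n\cap S_{n+1}|\ge(1-\delta)\max\{|S_n|,|S_{n+1}|\}\quad\text{for all }n .
$$
Such a plan is *$K$-wide* if $\max_n|S_n|\ge K\min_n|S_n|$. It is *$K$-long* if its steps split into at least $K$ consecutive nonempty phases, such that windows from distinct non-adjacent phases share at most $\delta T$ rows.

When the size changes one asset at a time, autonomy is essentially a lower bound on the overlap proportion of Lin et al. (2024). Rolling a window through $KT$ periods gives a $K$-long plan. A plan may depend on the entire matrix $G$, and its number of steps is unrestricted.

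**Definition 3.2 (Autonomous Laws).** Let $(B_q)_{q\in[0,1]}$ be a Brownian motion and $U$ an independent uniform variable known at time $0$. Let $\mathcal B$ be the set of progressively measurable processes $\beta$ with $\mathbb E\beta_q^2\le1$ for almost every $q$. Put
$$
X^{h,\beta}=B_1+\sqrt{2h}\int_0^1\beta_q\,dq .
$$
Let $\mathcal A(h)$ be the $d$-closure of $\{\mathrm{Law}(X^{h,\beta}):\beta\in\mathcal B\}$, and let $A(h)=\inf_{\beta\in\mathcal B}\mathcal R(X^{h,\beta})$.

The time $q$ is the fraction of the pool already selected. The problem defining $A(h)$ is convex. The set $\mathcal A(h)$ is also convex, since $U$ can be used to mix controls. It increases with $h$ and is Lipschitz in $\sqrt h$ for the Hausdorff distance.

The barrier rests on two lemmas, proved in Supplementary A.1 and A.2.

**Lemma 3.3.** *Let $C_0=2+2\sqrt{h_+}$. For large $T$, with probability at least $1-e^{-h_+T/2}$, we have $\|Gu\|_W\le C_0|u|$ for all $W\in\mathcal W$ and all $u$ with $\|u\|_0\le h_+M$.*

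For a Lipschitz function $\psi$ and a positive step function $y$ on $(0,1]$, define
$$
P(\psi,y)=\sup_b\ \mathbb E\Big[\psi\Big(B_1+\int_0^1b_q\,dq\Big)-\frac12\int_0^1y(q)b_q^2\,dq\Big],
$$
where $b$ ranges over square-integrable progressively measurable processes.

**Lemma 3.4.** *For $\varepsilon,\eta>0$ there is a finite family $\mathcal T$ of pairs $(\psi,y)$, with $\psi$ 1-Lipschitz and $y$ a positive nondecreasing step function, that has the following property. If $h\in I$, $\nu(x^2)\le C_0^2$ and $d(\nu,\mathcal A((1+\eta)h))\ge\varepsilon$, then some $(\psi,y)\in\mathcal T$ satisfies*
$$
\nu(\psi)>P(\psi,y)+(1+\eta)h\int_0^1y+\frac\varepsilon2 .\tag{1}
$$

The following is our main result.

**Theorem 3.5.** *For all $\varepsilon,\eta>0$ there are $\delta,c_0>0$ and $K$ such that the following holds for large $T$, with probability at least $1-e^{-c_0T}$. Every $\delta$-autonomous plan that is $(2+1/\eta)$-wide or $K$-long has a step $n$ with*
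$$
d\big(\nu_{S_n,W_n},\ \mathcal A((1+\eta)h_n)\big)<\varepsilon .
$$
*At this step, $R(S_n,W_n)\ge A((1+\eta)h_n)-C\varepsilon$, where $C$ depends only on $c,\lambda,\rho,h_+$ when $\varepsilon,\eta\le1$.*

The proof is given in Supplementary A.3. Some width or length is necessary, since a plan could otherwise stay at one optimal pool.

The idea is to count information. Naming one asset costs about $\Lambda$ nats, so a list of $n$ assets cannot have a log-likelihood ratio much above $n\Lambda$. Because $y$ is nondecreasing, (1) forces *every* ordering of a pool to have a final segment whose log-likelihood ratio exceeds $(1+\eta)\Lambda$ per asset.

We cannot simply add these segments along the plan, because a rebought asset would be counted twice. We keep them on a stack instead. Each new pool is ordered by the current stack, the stack is cut where the good segment begins, and that segment is pushed on top. No asset appears twice, and every initial part of the stack keeps its surplus. The stack therefore stays short, which a wide or long plan does not allow.

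The theorem also limits algorithms that solve a single instance. The next corollary uses the rounding convention of Wein (2022) and the correlation argument of Huang & Sellke (2025b). Its proof is given in Supplementary A.4.

**Corollary 3.6.** *Fix $h,\varepsilon,C>0$ and one window $W$, and let $m/M\to h$. There is $\delta'>0$ with the following property. Let $f:\mathbb R^{T\times N}\to\mathbb R^N$ be a polynomial of degree $o(T)$ with $\mathbb E|f|^2\le Cm$. With high probability, no pool $S$ of size $m$ satisfies both of these conditions:*

- *$R(S,W)\le A(h)-\varepsilon$;*
- *apart from at most $\delta'm$ indices, $f_i\ge1$ on $S$ and $f_i\le1/2$ off $S$.*

### 3.2. Layered Greedy Rebalancing

To meet the barrier, we divide the pool into $k$ layers. Layer $j$ is chosen by ranking assets along one direction, computed from layers $1,\dots,j-1$. It realizes the drift on the $j$-th subinterval of $[0,1]$.

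Maintaining such a pool needs more care. Replacing the layers from first to last would leave the later layers fitted to a pool that no longer exists. We replace them in the order of a binary counter: the last layer at every second refresh, the one before it at every fourth, and so on. During the life of any layer, at most one earlier layer then changes.

The resulting Layered Greedy Rebalancing (LGR) algorithm is stated in Supplementary A.5. Each step reads only the current window and takes $O(NT)$ arithmetic operations.

A *schedule* is a deterministic sequence $(m_n,W_n)$ of sizes and windows. Its movement at step $n$ is
$$
e_n=|m_n-m_{n-1}|/M+|W_n\setminus W_{n-1}|/T .
$$

**Theorem 3.7.** *Suppose that $\max_ne_n\to0$ and that $\sum_ne_n$ is bounded. Let $h\mapsto\beta^h\in\mathcal B$ be continuous on $I$ in $L^2(dq\times\mathbb P)$. For all $\varepsilon,\delta>0$, LGR with suitable parameters produces a $\delta$-autonomous plan with $|S_n|=m_n$ such that, with high probability,*
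$$
d\big(\nu_{S_n,W_n},\ \mathrm{Law}(X^{h_n,\beta^{h_n}})\big)\le\varepsilon\quad\text{for all }n .
$$
*In particular, the parameters can be chosen so that $R(S_n,W_n)\le A(h_n)+\varepsilon$ for all $n$, with high probability.*

The proof is given in Supplementary A.6. Theorems 3.5 and 3.7 show that $A(h)$ is the best risk an equally weighted autonomous plan can maintain, in the limit of small $\delta$ and large width or length.

## 4. Price of Autonomy

We now compare the autonomous optimum with the exact one.

### 4.1. Equal Weights

Let $\mathcal E(h)=\{\nu:\mathrm{KL}(\nu\|\gamma)\le h\}$ and $E(h)=\min_{\mathcal E(h)}\mathcal R$.

**Proposition 4.1.** *For every $\varepsilon>0$, with high probability the following hold for all $W\in\mathcal W$ and all $m$ with $h=m/M\in I$.*

1. *Every unit vector $u$ with $\|u\|_0\le m$ satisfies $d(\mathcal L_W(Gu),\mathcal E(h))\le\varepsilon$.*
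2. *Every $\nu\in\mathcal E(h)$ is within $\varepsilon$ of $\nu_{S,W}$ for some pool $S$ of size $m$.*

*Consequently, $\min_{|S|=m}R(S,W)=E(h)+o(1)$ uniformly, in probability.*

The proof is given in Supplementary A.7. Let $z$ be the $c$-quantile of $\gamma$, and let $(Z,Z_q)$ be a standard normal pair with correlation $q$. Define
$$
\Gamma(q)=\frac{\mathbb P(Z>z,\ Z_q>z)}{\alpha^2}+4\lambda\rho+4\lambda^2\rho^2,\qquad
\Theta_E=\Big(\int_0^1\Gamma\Big)^{1/2},\qquad \Theta_A=\int_0^1\Gamma^{1/2}.
$$

**Theorem 4.2.**

1. *For every $h>0$, we have $E(h)<A(h)$.*
2. *We have $\Theta_A<\Theta_E$, and as $h\to0$,*
$$
E(h)=\mathcal R(\gamma)-\Theta_E\sqrt{2h}+o(\sqrt h),\qquad A(h)=\mathcal R(\gamma)-\Theta_A\sqrt{2h}+o(\sqrt h).
$$
*If $\lambda=0$, then $\Theta_A/\Theta_E\to0$ as $c\to1$.*
3. *Let $\lambda>0$, $c\ge1/2$ and $R_\infty=-\rho-1/(4\lambda)$. For large $h$,*
$$
0\le E(h)-R_\infty\le Ce^{-h},\qquad A(h)-R_\infty\ge\frac1{4\pi\sqrt{2h}} .
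$$

The proof is given in Supplementary A.8. A pool chosen without looking at the data has risk $\mathcal R(\gamma)+o(1)$. Hence $\Theta_A/\Theta_E$ is the share of the optimal gain that autonomy keeps at small load. For $\lambda=0$ and $c=0.99$, numerical quadrature gives $\Theta_E\approx4.6$ and $\Theta_A\approx4.0$, so about one eighth of the gain is lost.

### 4.2. Optimized Weights

**Theorem 4.3.** *There are $h_0,C>0$, depending only on $c,\lambda,\rho$, with the following properties.*

1. *If $h_+\le h_0$, then with high probability every pool of load $h\in I$ and every window satisfy*
$$
R(S,W)-Ch^{3/4}\le R^\circ(S,W)\le R(S,W).
$$
2. *Suppose that $h_+\le h_0$, or that $\lambda=0$ and $E(h_+)>0$. Then there are $K_0$, independent of $h_-$, and $\varepsilon,\delta,K>0$ such that, with high probability, every $\delta$-autonomous plan that is $K_0$-wide or $K$-long has a step with*
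$$
R^\circ(S_n,W_n)\ \ge\ \min_{|S|=|S_n|}R^\circ(S,W_n)+\varepsilon .
$$

The proof is given in Supplementary A.9. By part 1, the constants $\Theta_E$ and $\Theta_A$ are also exact for the $\ell_0$-constrained model. By part 2, a solver that is accurate at every step must at some step replace a fixed fraction of its pool.

The condition $E(h_+)>0$ covers a substantial range. For $c\ge1/2$, a law with nonpositive CVaR puts mass at most $\alpha$ on $(0,\infty)$, so its relative entropy is at least $\log2+\alpha\log\alpha+c\log c$. For $\lambda=0$ and $c=0.99$, the condition therefore holds whenever $h_+\le0.63$.

## 5. Conclusion

In a large Gaussian market, autonomous sparsity has an exact and strictly positive price. The best autonomous value solves a convex control problem. A greedy rule attains it, and neither hindsight nor exhaustive search improves on it.

The results concern the in-sample objective. They are asymptotic, and the constants $\delta$ and $K$ are not optimized, so they do not quantify the loss at a particular overlap on real data. With optimized weights we obtain the sharp constant only at small load. At larger loads a manager can hold future assets at zero weight, and the exact price of autonomy in that setting remains open.

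## A. Supplementary Materials

### A.1. Proof of Lemma 3.3

Since $M=o(T)$, for every fixed $H$ we have, uniformly in $n\le HM$,
$$
\binom Nn\le\exp\big(n\Lambda+n\log(eT/n)\big)=\exp(n\Lambda+o(T)).\tag{2}
$$
The operator norm of a $T\times n$ standard Gaussian matrix exceeds $\sqrt T+\sqrt n+t$ with probability at most $e^{-t^2/2}$. Take $n=\lfloor h_+M\rfloor$ and $t=2\sqrt{h_+T}$. A union bound over supports and windows gives failure probability at most $e^{-h_+T+o(T)}$. ∎

### A.2. Proof of Lemma 3.4

**Step 1: the value function.** Let $\psi$ be Lipschitz, and let $y=y_j$ on $(q_{j-1},q_j]$. Set $\Phi(1,\cdot)=\psi$ and, for $q\in[q_{j-1},q_j)$,
$$
\Phi(q,x)=y_j\log\mathbb E\exp\big(\Phi(q_j,x+\sqrt{q_j-q}\,Z)/y_j\big).\tag{3}
$$
This recursion does not increase the Lipschitz constant. For $q<1$, the function $\Phi$ is smooth in $x$, and on each interval it solves
$$
\Phi_q+\tfrac12\Phi_{xx}+\frac{\Phi_x^2}{2y}=0 .
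$$
For $X_q=B_q+\int_0^qb$, Itô's formula gives
$$
\mathbb E\Big[\psi(X_1)-\frac12\int_0^1 yb^2\Big]=\Phi(0,0)-\frac12\,\mathbb E\int_0^1y\Big(b_q-\frac{\Phi_x(q,X_q)}y\Big)^2dq .
$$
Hence $P(\psi,y)=\Phi(0,0)$. The supremum is attained by the diffusion $X^*$ with drift $b_q^*=V_q/y(q)$, where $V_q=\Phi_x(q,X_q^*)$. Differentiating the equation in $x$ shows that $V$ is a bounded martingale on $[0,1)$.

Now take the uniform grid $q_j=j/k$, and put $F(y)=P(\psi,y)+h\int y$ for $y\in(0,\infty)^k$. The definition of $P$ gives
$$
\nu(\psi)\le F(y)\quad\text{for all }\nu\in\mathcal A(h).\tag{4}
$$
By (3), $F$ is differentiable. Fixing the control at $b^*$ gives an affine minorant of $F$ that touches it at $y$. Therefore
$$
\frac{\partial F}{\partial y_j}=\frac1k\Big(h-\frac{a_j}{2y_j^2}\Big),\qquad a_j:=k\int_{q_{j-1}}^{q_j}\mathbb EV_q^2\,dq .\tag{5}
$$
Since $V$ is a martingale, $a_1\le\dots\le a_k$.

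**Step 2: a nondecreasing $y$ is nearly optimal.** Let $\psi$ be 1-Lipschitz and $\underline y>0$. Since $F(y)\ge\gamma(\psi)+h\int y$, the function $F$ has a minimizer on $[\underline y,\infty)^k$. By (5), it satisfies
$$
y_j=\max\Big\{\underline y,\ \sqrt{a_j/(2h)}\Big\},
$$
so it is nondecreasing. The derivative (5) vanishes unless $y_j=\underline y$, which gives
$$
F(y)=\mathbb E\psi(X_1^*)+\sum_jy_j\frac{\partial F}{\partial y_j}\le\mathbb E\psi(X^*_1)+h\underline y .
$$

The function $q\mapsto\|V_q\|_{L^2}$ is nondecreasing with values in $[0,1]$, so its oscillations on the $k$ intervals sum to at most $1$. Together with $\sqrt{a_j}/y_j\le\sqrt{2h}$, this yields
$$
\int_0^1\big(\|b^*_q\|_{L^2}-\sqrt{2h}\big)_+\,dq\le\frac1{k\underline y}.
$$
Scale each $b_q^*$ down, where necessary, to $L^2$ norm $\sqrt{2h}$. The resulting terminal law lies in $\mathcal A(h)$ and is within $1/(k\underline y)$ of the law of $X_1^*$. Thus
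$$
F(y)\le\sup_{\mu\in\mathcal A(h)}\mu(\psi)+h\underline y+\frac1{k\underline y}.
$$
The error is arbitrarily small if we choose $\underline y$ small and then $k$ large.

**Step 3: finiteness.** Let $(h,\nu)$ satisfy the hypotheses of the lemma. The distance $d$ is the $L^1$ distance between distribution functions, and $\mathcal A((1+\eta)h)$ is convex. Hahn–Banach separation in $L^1$ therefore gives a 1-Lipschitz $\psi$ with
$$
\nu(\psi)\ge\sup_{\mu\in\mathcal A((1+\eta)h)}\mu(\psi)+\varepsilon .
$$
Step 2 at load $(1+\eta)h$ gives $y$ satisfying (1). For fixed $(\psi,y)$, condition (1) is open in $(h,\nu)$. The pairs $(h,\nu)$ satisfying the hypotheses form a compact set, so finitely many $(\psi,y)$ suffice. ∎

### A.3. Proof of Theorem 3.5

Take $\mathcal T$ from Lemma 3.4. Let $k$ bound the number of steps of its functions $y$, and let $\bar y$ bound their values. Put $\Lambda_\eta=(1+\eta)\Lambda$. All deterministic estimates below are made on the event of Lemma 3.3.

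**Step 1: scores.** A *label* is a tuple $\theta=(\psi,y,m,W)$ with $(\psi,y)\in\mathcal T$, $m/M\in I$ and $W\in\mathcal W$. Given a label, put $y_s=y(s/m)$ for $1\le s\le m$. Define
$$
\varphi_m=\psi,\qquad \varphi_{s-1}(x)=y_s\log\mathbb E\exp\big(\varphi_s(x+Z/\sqrt m)/y_s\big).
$$
This is (3) for a step function that dominates $y$. Hence $\varphi_0(0)\le P(\psi,y)$.

Let $Q$ be a set of $r$ assets, called the *context*. Let $L$ be an ordered list of other assets, with $r+|L|\le m$. For $r\le s\le r+|L|$, let $x^s$ be $m^{-1/2}$ times the sum of the columns of $Q$ and of the first $s-r$ assets of $L$. Define
$$
\sigma_s=\frac1{y_s}\sum_{t\in W}\big[\varphi_s(x^s_t)-\varphi_{s-1}(x_t^{s-1})\big],\qquad \sigma_\theta(L\mid Q)=\sum_{s=r+1}^{r+|L|}\sigma_s .
$$
The score $\sigma_\theta(L\mid Q)$ has three properties.

- **(P1)** Its exponential has conditional mean one given all columns outside $L$. This remains true if the sum over $t$ is restricted to a fixed subset of $W$.
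- **(P2)** It depends on the order of $L$ only through the partition of $L$ into at most $k$ runs on which $y_s$ is constant.
- **(P3)** The contribution of any set of rows $W'\subseteq W$ is at most $C_1\sqrt{T|W'|\,|L|/m}$ in absolute value, where $C_1$ depends only on $\mathcal T$ and $C_0$.

Property (P1) follows from the recursion and the independence of the entries. Property (P2) holds because the sum telescopes on each run.

For (P3), consider a run from $s$ to $s'$ with value $y_*$, and put $v=(s'-s)/m$. Jensen's inequality and Gaussian concentration give $|\varphi_s-\varphi_{s'}|\le\sqrt v+v/(2y_*)$. Row $t$ therefore contributes at most
$$
y_*^{-1}\big(|x_t^{s'}-x_t^s|+\sqrt v+v/(2y_*)\big)
$$
in absolute value. By Cauchy–Schwarz and Lemma 3.3, $\sum_{t\in W'}|x_t^{s'}-x_t^s|\le C_0\sqrt{T|W'|v}$. Summing over the runs proves (P3).

**Step 2: every ordering has a good final segment.** Call a pair $(S,W)$ of load $h$ *exceptional* if $d(\nu_{S,W},\mathcal A((1+\eta)h))\ge\varepsilon$. For such a pair, take $(\psi,y)$ satisfying (1), and use the label $(\psi,y,m,W)$ with $m=|S|$.

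Order $S$ arbitrarily, use the empty context, and put $Y(r)=\sum_{s\le r}(\sigma_s-\Lambda_\eta)$. We have
$$
\sum_sy_s\sigma_s=T\big(\nu_{S,W}(\psi)-\varphi_0(0)\big),\qquad \Lambda_\eta\sum_sy_s=(1+\eta)hT\int y+o(T).
$$
Set $y_0=0$. Summation by parts and (1) give, for large $T$,
$$
\sum_{r=0}^{m-1}(y_{r+1}-y_r)\big(Y(m)-Y(r)\big)=\sum_{s=1}^my_s(\sigma_s-\Lambda_\eta)\ge\frac{\varepsilon T}3 .
$$
The coefficients $y_{r+1}-y_r$ are nonnegative and sum to at most $\bar y$. With $\kappa=\varepsilon/(3\bar y)$, it follows that
$$
Y(m)-\min_rY(r)\ge\kappa T.\tag{6}
$$

By (P3), we can fix $\zeta\in(0,h_-/4)$ so small that $\ell=\lceil\zeta M\rceil$ satisfies
$$
|Y(r)-Y(r')|\le\kappa T/4\quad\text{whenever }|r-r'|\le3\ell,\tag{7}
$$
for all labels and orderings. Fix the remaining constants as follows:
$$
\zeta'=\frac{\zeta^2}{3h_+},\quad H=\Big(3+\frac1\eta\Big)h_+,\quad D=\Big\lceil\frac H{\zeta'}\Big\rceil,\quad J=\Big\lceil\frac{H+3}{\eta\zeta'}\Big\rceil,
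$$
$$
K=(2J)^{D+1},\qquad\delta=\min\Big\{\frac\zeta{h_+},\ \frac1{C_1^2J^3}\Big\}.
$$

**Step 3: two union bounds.** A *layer* is an ordered list of between $\zeta'M$ and $\ell$ assets. A *stack* is a sequence $L_1,\dots,L_p$ of disjoint layers, and its *size* is its number of assets. Each layer is either blank, with score $0$, or carries a label and a context contained in the earlier layers. Write $\sigma(L_j)$ for its score.

For a fixed stack, (P1) applied from the last layer down gives $\mathbb E\exp\sum_j\sigma(L_j)=1$.

A stack of size $n\le HM$ has at most $D$ layers. Once its assets are chosen, there are at most $(Dk)^n$ assignments to layers and runs, at most $2^{Dn}$ choices of contexts, and $e^{o(T)}$ choices of labels. By (2) and (P2), we need to consider only $\exp(n\Lambda+o(T))$ stacks of size $n$. Markov's inequality shows that, outside an event of probability $e^{-\eta h_-T/2+o(T)}$, every stack of size $n\le HM$ satisfies
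$$
\sum_j\sigma(L_j)\le n\Lambda+\eta h_-T/2.\tag{8}
$$

A *fork* consists of a set $Q$ of at most $HM$ assets and $J$ labeled layers $L^{(1)},\dots,L^{(J)}$. Each layer is disjoint from $Q$ and has its context in $Q$. The layers may intersect one another, but their windows pairwise share at most $\delta T$ rows.

Restrict the score of each layer to the rows that lie in none of the other $J-1$ windows. The restricted scores are independent, and their exponentials have mean one. Count the choices of $Q$ and of each layer as above. Outside an event of probability $e^{-T+o(T)}$, the restricted scores of every fork sum to at most $\Lambda\sum_j|L^{(j)}|+(H+1)T$. By (P3), the omitted rows contribute at most $JC_1\sqrt{J\delta}\,T\le T$. Hence every fork satisfies
$$
\sum_{j=1}^J\big(\sigma(L^{(j)})-\Lambda|L^{(j)}|\big)\le(H+2)T.\tag{9}
$$

The event of Lemma 3.3 and the bounds (8) and (9) hold together with probability at least $1-e^{-c_0T}$ for some $c_0>0$. The rest of the proof is deterministic. Suppose, for a contradiction, that every step of a wide or long $\delta$-autonomous plan is exceptional.

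**Step 4: following the plan with a stack.** Let $m_0=|S_0|$. We maintain a stack $L_1,\dots,L_p$ with three invariants.

- **(I1)** It contains all but at most $\ell$ assets of the current pool.
- **(I2)** For every $p'\le p$, we have $\sum_{j\le p'}(\sigma(L_j)-\Lambda_\eta|L_j|)\ge-\Lambda_\eta m_0$.
- **(I3)** Its size is at most $(3/2+1/\eta)m_0$.

To start, cut $S_0$ into blank layers of size $\ell$ and leave out the remainder. The invariants hold. Now process the steps $n=0,1,\dots$ in order. Let $(S,W)$ be the step being processed, and let $m=|S|$. By (I1) and autonomy, at most $2\ell$ assets of $S$ lie outside the stack.

*Grouping.* List the pieces $S\cap L_1,\dots,S\cap L_p$. After them, list the assets of $S$ outside the stack, in two pieces of size at most $\ell$. Merge consecutive pieces from left to right, starting a new group whenever the next piece would raise the size above $\ell$.

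Any two consecutive groups contain more than $\ell$ assets, so there are at most $2m/\ell+1\le3h_+/\zeta$ groups. Set aside the groups smaller than $\zeta'M$. Together they contain at most $\ell$ assets. Call the other groups $Q_1,\dots,Q_u$, in order, and put $r_j=|Q_1|+\dots+|Q_j|$.

*Cutting.* Order $S$ as $Q_1,\dots,Q_u$, followed by the assets set aside. Form $Y$ as in Step 2, and choose $a\in\{0,\dots,u\}$ minimizing $Y(r_a)$.

Every $r\le m$ is within $\ell$ of some $r_j$, and $m-r_u\le\ell$. Thus (6) and (7) give $Y(r_u)-Y(r_a)\ge\kappa T/2$. Applying (7) again gives $r_u-r_a>3\ell$. In particular, $a<u$. Among $Q_1,\dots,Q_u$, assets from outside the stack can occupy only the last $2\ell$ positions. Hence $Q_1\cup\dots\cup Q_a$ lies in the old stack.

*Pushing.* Keep the old layers up to the last one that meets $Q_1\cup\dots\cup Q_a$, and keep none if $a=0$. Discard the rest. Push $Q_{a+1},\dots,Q_u$ on top, giving $Q_j$ the label of $(S,W)$ and the context $Q_1\cup\dots\cup Q_{j-1}$.

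The groups consist of whole consecutive pieces, so the pushed layers are disjoint from the kept layers. The result is therefore a stack, and it satisfies (I1). The kept layers retain their scores, and for every $j>a$,
$$
\sum_{i=a+1}^j\big(\sigma(Q_i)-\Lambda_\eta|Q_i|\big)=Y(r_j)-Y(r_a)\ge0.\tag{10}
$$
This proves (I2).

The size has grown by at most $2\ell\le m_0$, so the new size $n'$ is at most $HM$. By (I2) and (8),
$$
\eta n'\le(1+\eta)m_0+\eta h_-M/2 .
$$
Since $h_-M\le m_0$, this proves (I3).

**Step 5: wide plans.** By restricting the plan, and reversing it if necessary, we may assume that it starts at a smallest pool and ends at a largest one. Invariants (I1) and (I3) give
$$
|S_n|\le(3/2+1/\eta)m_0+\ell<(2+1/\eta)m_0
$$
for all $n$. This contradicts the assumed width.

**Step 6: long plans.** Let $d_n\le D$ be the number of old layers kept at step $n$. We claim that there are a number $d_*$ and an interval of steps on which $d_n\ge d_*$, with equality in $J$ pairwise non-adjacent phases.

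Start with $d_*=0$ and the first $K$ phases. Split the current run of phases into $2J$ equal blocks. If every block has a step with $d_n=d_*$, then alternate blocks prove the claim. Otherwise pass to a block on which $d_n\ge d_*+1$, increase $d_*$ by one, and repeat. Since $K=(2J)^{D+1}$ and $d_n\le D$, the first alternative must eventually occur.

On this interval the bottom $d_*$ layers do not change. Let $Q$ be their union. At each of the $J$ selected steps, take the first layer pushed. These layers and $Q$ form a fork. By (10), each of them has score at least $\Lambda_\eta$ times its size. The left side of (9) is therefore at least $J\eta\zeta'T\ge(H+3)T$, a contradiction.

The bound on $R$ follows from the local Lipschitz continuity of $\mathcal R$. ∎

### A.4. Proof of Corollary 3.6

Choose $I$ with $h$ in its interior. Choose the parameters of Theorem 3.5 so small that every pool of size $m$ with $R\le A(h)-\varepsilon$ is exceptional for large $T$. Let $\delta,K,c_0$ be the resulting constants, and put $\delta'=\delta/6$. We may assume $C\ge1$.

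Call an input *successful* if a pool as in the corollary exists. Suppose that success has probability at least $p>0$ along a subsequence. Let $D_f\ge1$ bound the degree of $f$, with $D_f=o(T)$.

Consider the stationary reversible chain $G^0,G^1,\dots$ in which each step resamples each row independently with probability $\vartheta=p^2\delta'/(4CD_f)$. Each Hermite monomial of $f$ involves at most $D_f$ rows. Therefore
$$
\mathbb E|f(G^0)-f(G^1)|^2\le2\vartheta D_fCm=p^2\delta'm/2 .
$$

Call a transition *good* if both ends are successful and the squared change of $f$ is at most $\delta'm$. The transition kernel is positive semidefinite, so both ends are successful with probability at least $p^2$. By Markov's inequality, a transition is good with probability at least $p^2/2$.

The kernel restricted to good transitions is self-adjoint. By the spectral theorem and Jensen's inequality, an even number $n_*$ of consecutive transitions are all good with probability at least $(p^2/2)^{n_*}$. Take $n_*=K\lceil\log(2/\delta)/\vartheta\rceil$. This is even and is $o(T)$, so the probability is $e^{-o(T)}$.

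Across a good transition, the two pools differ in at most $2\delta'm+4\delta'm=\delta m$ assets. Realize the chain by windows of $G$, using a new row for each resampling. These windows are independent of $G$. Split the steps into $K$ phases, each with at least $n_*/K$ steps. By Hoeffding's inequality, non-adjacent phases share at most $\delta T$ rows, except with exponentially small probability.

Thus an everywhere exceptional, $K$-long, $\delta$-autonomous plan exists with probability $e^{-o(T)}$. The estimates in Supplementary A.3 depend on $\mathcal W$ only through its size, so this contradicts Theorem 3.5 applied conditionally on the windows. ∎

### A.5. Algorithm for Layered Greedy Rebalancing

**Algorithm 1 (LGR).**

**Input:** a schedule, an integer $k\ge2$, a small $\omega>0$, and functions $f_1,\dots,f_k$.

**Preparation:** Draw independent uniform variables $U_t$. Split the assets into equal batches, one for each call of Build and one reserve batch.

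**Build($j$)**, at the current size $m$, load $h$ and window $W$:

1. Set $v_{j,t}=f_j(h,U_t,\xi_{1,t},\dots,\xi_{j-1,t})$ for $t\in W$, and $v_{j,t}=0$ otherwise. Let $\hat v=v_j/|v_j|$. If $v_j=0$, use a fixed unit vector supported on $W$.
2. Put $\ell_j=\lfloor(m-\omega M)/k\rfloor$. From an unused batch, let $L_j$ consist of the $\ell_j$ assets whose projections $\langle g_i,\hat v\rangle$ are closest to $\sqrt{2/M}\,|v_j|$.
3. Set $\xi_j=(k\ell_j)^{-1/2}\sum_{i\in L_j}\big(g_i-\sqrt{2/M}\,v_j\big)$. Its coordinates are evaluated only when their rows are in the window.

**Initialization:** Call Build($1$), …, Build($k$).

**At each later step:** If the total movement since the last call is at least $2^{-k}\omega$, perform a refresh. The $p$-th refresh calls Build($\max\{1,k-i\}$), where $2^i$ is the largest power of two dividing $p$.

**Output at step $n$:** the pool $L_1\cup\dots\cup L_k$, filled up to size $m_n$ with the first assets of the reserve batch.

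### A.6. Proof of Theorem 3.7

**Step 1: simple controls.** Let $\beta\in\mathcal B$. On each interval of a fine uniform grid, replace $\beta$ by its average over the preceding interval, using $0$ on the first interval. This preserves the moment bound and converges to $\beta$ in $L^2$ as the grid is refined. Each average is in turn an $L^2$ limit of bounded Lipschitz functions of $U$ and finitely many past Brownian increments on a finer grid.

Apply this approximation to $\beta^h$ at finitely many values of $h$, shrink the results slightly, and interpolate linearly in $h$. At an arbitrarily small cost in $d$, we may then assume the following. There are $k_0$, $C_2$ and $s<1$ such that, for every multiple $k$ of $k_0$,
$$
\beta_q^h=f_j(h,U,\Delta_1,\dots,\Delta_{j-1})\quad\text{for }q\in\Big(\frac{j-1}k,\frac jk\Big],\qquad\Delta_i=B_{i/k}-B_{(i-1)/k}.
$$
Here $|f_j|\le C_2$, $\mathbb Ef_j^2\le s$, and $f_j$ is $C_2$-Lipschitz in $h$ and in each $\Delta_i$. The constant $C_2$ does not depend on $k$, because coarse increments are sums of fine ones. Run LGR with these functions. The calls of Build occur at deterministic steps, and their number is bounded.

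**Step 2: independent noises.** At each call, take new independent standard normal variables $z_i$ and define
$$
\tilde\xi_j=(k\ell_j)^{-1/2}\sum_{i\in L_j}\big(g_i-\langle g_i,\hat v\rangle\hat v+z_i\hat v\big).
$$
The direction $\hat v$ is independent of the new batch, and the selection uses only projections on $\hat v$. Hence $\tilde\xi_j$ has independent $\mathcal N(0,1/k)$ coordinates. It is independent of $(U_t)$ and of the vectors $\tilde\xi$ from all earlier calls.

We show by induction over the calls that $|\xi_j-\tilde\xi_j|=o(\sqrt T)$ in probability. Fix $s'\in(s,1)$. The induction hypothesis and the law of large numbers give $\|v_j\|_W^2\le s'$ with high probability. The target projection is then at most $\sqrt{2s'\Lambda}$.

Each candidate lies within distance $1$ of the target with probability at least a constant times $e^{-s'\Lambda}$. A batch contains a constant fraction of the $Te^\Lambda$ assets, and $\ell_j=o(T)$. So with high probability all selected assets lie within distance $1$ of the target. Consequently $|\xi_j-\tilde\xi_j|\le\sqrt{\ell_j}+O_{\mathbb P}(1)=o(\sqrt T)$.

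**Step 3: the replacement order.** Each layer is replaced within $2^{k-1}$ refreshes. For large $T$, the total movement during its life is therefore at most $\omega$. It follows that $m_n-2\omega M-k\le k\ell_j\le m_n$ at all times, so at most $3\omega M$ reserve assets are used.

Each step buys, and sells, at most $(h_+/k+3\omega)M$ assets. The plan is thus $\delta$-autonomous for large $k$ and small $\omega$.

Between two consecutive integers with the same 2-adic valuation, exactly one integer has a larger valuation. Before the first such integer there is none. Hence at most one earlier layer is replaced during the life of any layer.

**Step 4: tracking.** Consider the state after initialization or after a refresh, with current parameters $m,h,W$. Using the current layers, put
$$
\tilde v_{j,t}=f_j(h,U_t,\tilde\xi_{1,t},\dots,\tilde\xi_{j-1,t}).
$$
Since layer $j$ was built, at most $\omega T$ rows have entered the window and the load has changed by at most $\omega$. At most one earlier noise vector has been replaced by an independent copy. Therefore
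$$
\|v_j-\tilde v_j\|_W\le C_2\big(\sqrt\omega+\omega+\sqrt{2/k}\big)+o_{\mathbb P}(1).
$$
The contribution of layer $j$ to $x^S$ is
$$
\sqrt{\frac{k\ell_j}m}\,\xi_j+\frac{k\ell_j}m\cdot\frac{\sqrt{2h}}k\,v_j,\qquad\text{where }\frac{k\ell_j}m=1+O(\omega).
$$
By Lemma 3.3, the reserve assets contribute $O(\sqrt\omega)$ in $\|\cdot\|_W$. Hence, with $C$ independent of $k$ and $\omega$,
$$
\Big\|x^S-\sum_{j=1}^k\Big(\tilde\xi_j+\frac{\sqrt{2h}}k\tilde v_j\Big)\Big\|_W\le C\big(k^{-1/2}+\sqrt{k\omega}\big)+o_{\mathbb P}(1).
$$
The coordinates of the sum are independent copies of $X^{h,\beta^h}$. The law of large numbers in the metric $d$ gives the claimed approximation at each of these boundedly many times.

Between refreshes, the size, the reserve assets and the window change by fractions $O(\omega)$. By Lemma 3.3 and Cauchy–Schwarz, the empirical law moves by $O(\sqrt\omega)$ in $d$. The target law moves by $O(\omega)$. Choosing $k$ large and then $\omega$ small proves the first assertion.

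For the second assertion, choose nearly optimal controls on a fine grid of $I$ and interpolate them linearly. The function $\mathcal R(X^{h,\beta})$ is convex in $\beta$, and it is Lipschitz in $\sqrt h$ uniformly in $\beta$. The interpolated control is therefore nearly optimal at every $h\in I$. ∎

### A.7. Proof of Proposition 4.1

The set $\mathcal E(h)$ is $d$-compact. The transport inequality $d(\nu,\gamma)\le\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}$ and mixing with $\gamma$ show that it is Hausdorff continuous in $h$. We may therefore round the loads to a fine finite grid, upward in part 1 and downward in part 2.

**Part 1.** Sanov's theorem holds for $\gamma$ in the metric $d$, with good rate function $\mathrm{KL}(\cdot\|\gamma)$ (Wang et al., 2010). For a fixed unit vector $u$, the event $d(\mathcal L_W(Gu),\mathcal E(h))\ge\varepsilon/2$ thus has probability at most $e^{-(h+c')T}$ for some $c'>0$.

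Take an $\varepsilon/(2C_0)$-net of the unit sphere on each support. By (2), there are at most $e^{hT+o(T)}$ points in total. A union bound and Lemma 3.3 finish the proof.

**Part 2.** We combine a truncated second moment with concentration, in the manner of Frieze (1990). By mixing with $\gamma$, truncation and compactness, it suffices to treat a fixed $\nu\in\mathcal E(h)$ whose density $\phi=d\nu/d\gamma$ is bounded above and away from zero.

On $\mathbb R^m$, let $\pi$ have density $\phi(\sum_ix_i/\sqrt m)$ with respect to $\gamma^{\otimes m}$. For $F\subseteq\{1,\dots,m\}$, let $\phi_F$ be the density of its $F$-marginal, and let $\kappa_F$ be the relative entropy of that marginal. The function $F\mapsto\kappa_F$ is supermodular and depends only on $|F|$. Hence
$$
T\kappa_F\le Th|F|/m=|F|\Lambda .
$$

Form $m$ disjoint classes of $N'=\lfloor N/m\rfloor\ge e^\Lambda$ assets, and consider pools with one asset in each class. For such a pool, let $\Pi_F(S)$ be the product of $\phi_F$ over the rows of $W$, evaluated on the assets from the classes in $F$. Write $\Pi(S)$ when $F$ is the full set.

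Fix $\varepsilon'>0$. Call $S$ *typical* if $d(\nu_{S,W},\nu)\le\varepsilon'$ and $\Pi_F(S)\le e^{T(\kappa_F+\varepsilon')}$ for all $F$. Put
$$
\Xi=(N')^{-m}\sum_S\Pi(S)\mathbf 1\{S\text{ typical}\}.
$$
The functions $\log\phi_F$ are uniformly bounded, and $2^m=e^{o(T)}$. Hoeffding's inequality and the law of large numbers under $\pi^{\otimes T}$ give $\mathbb E\Xi\to1$.

Suppose that two pools agree exactly on $F$. Conditioning on their common columns bounds the expected product of their terms by
$$
\mathbb E\big[\Pi_F^2\,\mathbf 1\{\Pi_F\le e^{T(\kappa_F+\varepsilon')}\}\big]\le e^{|F|\Lambda+\varepsilon'T}.
$$
Such pairs form a fraction at most $(N')^{-|F|}$ of all pairs. Thus $\mathbb E\Xi^2\le2^me^{\varepsilon'T}$, and a typical pool exists with probability at least $e^{-\varepsilon'T-o(T)}$.

The variable $\min_{|S|=m}d(\nu_{S,W},\nu)$ is a $T^{-1/2}$-Lipschitz function of the entries. By Gaussian concentration, its mean is at most $\varepsilon'+\sqrt{2\varepsilon'}+o(1)$, and upward deviations of constant size are exponentially unlikely. Take $\varepsilon'$ small and apply a union bound over $m$ and $W$. ∎

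### A.8. Proof of Theorem 4.2

**Part 1.** Inequality (4) with $y\equiv1$ reads $\nu(\psi)\le\log\gamma(e^\psi)+h$. By the Donsker–Varadhan formula, $\mathcal A(h)\subseteq\mathcal E(h)$. In particular, $\mathcal A(h)$ is compact and $A(h)\ge E(h)$.

Suppose that equality holds. Then some $\nu^*\in\mathcal A(h)$ minimizes $\mathcal R$ on $\mathcal E(h)$. Fix an optimal $\tau$ for $\nu^*$. First-order optimality shows that $\nu^*$ minimizes $\nu(\chi)$ on $\mathcal E(h)$, where
$$
\chi(x)=(x-\tau)_+/\alpha+2\lambda(\nu^*(x)+\rho)\,x .
$$
Since $\mathrm{KL}(\gamma\|\gamma)<h$, there is a Lagrange multiplier $t\ge0$ such that $\nu^*$ minimizes $\nu(\chi)+t\,\mathrm{KL}(\nu\|\gamma)$ among laws of finite relative entropy.

The law $\nu^*$ has a density and gives mass $\alpha$ to $(\tau,\infty)$. So $\chi$ is not $\nu^*$-almost surely constant, which excludes $t=0$. Therefore $\mathrm{KL}(\nu^*\|\gamma)=h$ and $d\nu^*/d\gamma\propto e^\psi$, where $\psi=-\chi/t$.

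Apply Step 1 of Supplementary A.2 to this $\psi$ with $k=2$. We have $F(1,1)=\log\gamma(e^\psi)+h=\nu^*(\psi)$. By (4), the point $(1,1)$ minimizes $F$, so (5) gives $a_1=a_2$.

The second moment of the martingale $V$ is then constant, and hence $V$ is constant. Since $X_q^*$ has full support for $0<q<1$, each $\Phi(q,\cdot)$ is affine. Letting $q\to1$ shows that $\psi$ is affine. But $\psi$ has a kink at $\tau$, a contradiction.

**Part 2.** Let $\chi_0(x)=(x-z)_+/\alpha+2\lambda\rho x$, and let $\nu\in\mathcal E(h)$. By Pinsker's inequality, the derivative of $\tau\mapsto\tau+\nu((x-\tau)_+)/\alpha$ differs from its Gaussian counterpart by $O(\sqrt h)$, uniformly in $\tau$. Its minimizers are therefore within $O(\sqrt h)$ of $z$, and using $\tau=z$ costs $O(h)$. Since $|\nu(x)|\le\sqrt{2h}$, we obtain
$$
\mathcal R(\nu)=\mathcal R(\gamma)+\nu(\chi_0)-\gamma(\chi_0)+O(h)\quad\text{uniformly on }\mathcal E(h).\tag{11}
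$$

Let $V^0_q=\mathbb E[\chi_0'(B_1)\mid B_q]$. Then $\mathbb E(V_q^0)^2=\Gamma(q)$, and the Itô isometry gives $\operatorname{Var}\chi_0(Z)=\Theta_E^2$. For small $t>0$, the Donsker–Varadhan formula gives
$$
\gamma(\chi_0)-\nu(\chi_0)\le h/t+t\Theta_E^2/2+O(t^2).
$$
The law with density proportional to $e^{-t\chi_0}$ and relative entropy $h$ has $t\sim\sqrt{2h}/\Theta_E$, and it attains this bound to leading order. With (11), this proves the expansion of $E$.

For $\beta\in\mathcal B$, the variable $\int\beta$ has $L^2$ norm at most $1$. Since $\chi_0$ is piecewise linear with one kink, uniformly in $\beta$,
$$
\mathbb E\chi_0(X^{h,\beta})-\gamma(\chi_0)=\sqrt{2h}\int_0^1\mathbb E[V^0_q\beta_q]\,dq+o(\sqrt h).
$$
By Cauchy–Schwarz, the integral has minimum $-\Theta_A$, attained at $\beta_q=-V^0_q/\sqrt{\Gamma(q)}$. This proves the expansion of $A$. Since $\Gamma$ is not constant, Jensen's inequality gives $\Theta_A<\Theta_E$.

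Now let $\lambda=0$ and $\alpha\to0$. Gaussian hypercontractivity gives
$$
\mathbb P(Z>z,\ Z_q>z)\le\alpha^{2/(1+q)}\le\alpha^{1+(1-q)/2},
$$
so $\alpha\Theta_A\le4\sqrt\alpha/\log(1/\alpha)$. On the other hand,
$$
\alpha^2\Theta_E^2=\operatorname{Var}(Z-z)_+\sim2\alpha/z^2\sim\alpha/\log(1/\alpha).
$$
Hence $\Theta_A/\Theta_E\to0$.

**Part 3.** The function $\mu\mapsto\mu+\lambda(\mu+\rho)^2$ has minimum $R_\infty$, attained at $\mu_*=-\rho-1/(2\lambda)$. Thus
$$
\mathcal R(X)-R_\infty\ge\mathrm{CVaR}(X)-\mathbb EX\ge0,
$$
with equality in the first step when $\mathbb EX=\mu_*$. For large $h$, the normal law with mean $\mu_*$ and variance $e^{\mu_*^2-2h}$ belongs to $\mathcal E(h)$. This gives the bound on $E$.

For $X=X^{h,\beta}$, condition on the history up to time $1-s$. The remaining Brownian increment is independent of this history, and the remaining drift has $L^1$ norm at most $s\sqrt{2h}$. With $s=1/(4\pi h)$, we get
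$$
\mathbb E|X-\mathbb EX|\ge\sqrt{2s/\pi}-s\sqrt{2h}=\frac1{2\pi\sqrt{2h}}.
$$
Finally, the integral of the top $p$ quantiles of $X-\mathbb EX$ is concave in $p$. It vanishes at $p=0$ and $p=1$, and its maximum is $\frac12\mathbb E|X-\mathbb EX|$. For $\alpha\le1/2$, this implies $\mathrm{CVaR}(X)-\mathbb EX\ge\frac12\mathbb E|X-\mathbb EX|$, which gives the bound on $A$. ∎

### A.9. Proof of Theorem 4.3

Let $w$ attain $R^\circ(S,W)$, and write $\sqrt m\,w=u_S+v$ with $u_S=\mathbf 1_S/\sqrt m$. The budget constraint gives $v\perp u_S$. Hence $s:=|\sqrt m\,w|$ satisfies $s^2=1+|v|^2$. All estimates below hold with high probability, uniformly in $S$ and $W$.

**Part 1.** The upper bound is immediate. By Proposition 4.1, the empirical laws of $Gu_S$ and of $G(u_S+v)/s$ are within $2\sqrt h$ of $\gamma$. Writing $\kappa_0=\mathrm{CVaR}(\gamma)>0$, we obtain
$$
s(\kappa_0-C\sqrt h)+\lambda\rho^2\le R^\circ(S,W)\le R(S,W)\le\kappa_0+\lambda\rho^2+C\sqrt h .
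$$
For small $h_0$, this gives $s\le1+C\sqrt h$, and so $|v|\le Ch^{1/4}$.

Choose a subgradient $p/T$ of the convex map $x\mapsto\mathcal R(\mathcal L_W(x))$ at $x^S$, as a measurable function of $x^S$ supported on $W$. Its coordinates satisfy
$$
|p_t|\le1/\alpha+2\lambda\big(|\rho|+|\nu_{S,W}(x)|\big)\le C .
$$
The restriction of $G$ to vectors supported on $S$ and orthogonal to $u_S$ is independent of $x^S$. The projection of $G^\top p$ on this subspace therefore has norm at most $|p|(\sqrt m+2\sqrt{hT})$, except with probability $e^{-2hT}$. By (2), this holds for all pools and windows simultaneously. Convexity now gives
$$
R^\circ(S,W)\ge R(S,W)+T^{-1}\langle p,Gv\rangle\ge R(S,W)-C\sqrt h\,|v|\ge R(S,W)-Ch^{3/4}.
$$

**Part 2.** Choose $\eta$ with $\sqrt{1+\eta}\,\Theta_A<\Theta_E$. By Theorem 4.2(2), after decreasing $h_0$ we have
$$
A((1+\eta)h)>E(h)+Ch^{3/4}\quad\text{for }0<h\le h_0 .
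$$
By Theorem 4.2(1) and continuity, we can decrease $\eta$ further so that $A((1+\eta)h)>E(h)$ on all of $(0,h_+]$. Put $K_0=2+1/\eta$. Both gaps are bounded away from zero on compact subintervals of their domains.

If $h_+\le h_0$, the conclusion follows from Theorem 3.5, part 1, and the bound
$$
\min_{|S|=m}R^\circ(S,W)\le\min_{|S|=m}R(S,W)=E(h)+o(1).\tag{12}
$$

Now suppose that $\lambda=0$ and $E(h_+)>0$. Theorem 3.5 gives a constant $\varepsilon_0>0$ and, in every plan under consideration, a step with $R(S,W)\ge E(h)+\varepsilon_0$. By the homogeneity of CVaR and Proposition 4.1,
$$
R^\circ(S,W)\ge s\big(E(h)-o(1)\big).
$$
If $R^\circ(S,W)\le E(h)+2\varepsilon$, then $s\le1+C'\varepsilon$ and $|v|\le C'\sqrt\varepsilon$. Lemma 3.3 would then give
$$
R(S,W)\le R^\circ(S,W)+C_0|v|/\alpha\le E(h)+C''\sqrt\varepsilon,
$$
which is impossible for small $\varepsilon$. Hence $R^\circ(S,W)>E(h)+2\varepsilon$ at this step, and (12) completes the proof. ∎
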